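# Contrastive Divergence Learning in Gaussian-Bernoulli RBMs Extracts Independent Components in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian-Bernoulli restricted Boltzmann machine (RBM) can have independent components as a stable point of contrastive divergence (CD) learning. We prove that learning actually reaches such a point. For a whitened mixture of sources from a broad sub-Gaussian class, online $\mathrm{CD}_n$ learning, started from zero weights with a slowly decreasing visible variance, separates the sources with high probability in polynomial time. This holds in every dimension, for every final variance below the input variance, and for every $n\ge1$. The resulting weights are exactly those of maximum likelihood (ML) learning. For identically distributed uniform, binary or sinusoidal sources, they maximize the likelihood globally. Near the critical variance, we prove separation for general hidden units, including sparse and rectified linear units, whose kurtosis has the same sign as that of the sources. We also show what can fail. At a small fixed variance there are stable non-separating points. For Gaussian scale mixtures such as Laplace sources, separation in the Gaussian-Bernoulli RBM is unstable, while Hadamard matrices are stable and globally optimal.

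## 1 Introduction

CD learning trains an RBM by replacing the model average in the likelihood gradient with $n$ steps of Gibbs sampling started at the data [1]. The rule is cheap, but it is biased and in general is not a gradient [2]. Convergence theorems for fully observed exponential families [3, 4] do not cover hidden units, so they do not say which features an RBM learns.

Karakida, Okada and Amari studied this question through equilibrium points [5, 6]. They showed that ML and $\mathrm{CD}_n$ learning share their stable points in the Gaussian-Gaussian RBM, and that these are principal components. For the Gaussian-Bernoulli RBM, they found a stable point that performs independent component analysis (ICA), for non-negative sources whose means are much larger than the model noise. They noted that other stable points may exist, and their simulation was started close to the answer. Experiments on natural images also relate this RBM to ICA [7].

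This leaves open whether CD learning can find independent components that it does not already know. Whitened inputs make the question sharp, because their covariance carries no information about the sources. The rule must detect higher-order statistics, escape saddle points, and assign different sources to different units, all without an objective function.

In this study, we prove that it does so. First, we consider a visible variance just below the input variance. There, the sampling noise of CD learning carries the weights to a separating matrix, for a general class of hidden units (Theorem 1). Next, we compute the separating equilibria of the Gaussian-Bernoulli RBM and their stability at every variance (Theorems 2.1 and 2.2). Together these give our main result (Theorem 2.3). With a polynomially small learning rate $\eta$ and an annealed variance, $O(\eta^{-3})$ updates bring the weights from zero to within $\eta^{1/3}$ of an exact separating matrix, with probability at least $1-\eta^{1/3}$. No orthogonalization, deflation, weight decay or added noise is used. Finally, we exhibit stable mixing solutions, which explain the roles of the source condition and the annealing (Theorems 3.1 and 3.2).

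All bounds are uniform in $n$, so $\mathrm{CD}_1$ has the same guarantee as ML learning with exact model samples. To our knowledge, this is the first global guarantee of source separation by CD learning.

## 2 Model

### 2.1 RBM with Gaussian visible units

With $N$ visible units, $M$ hidden units and an $M\times N$ weight matrix $W$ with rows $\mathbf w_i$, the model is

$$q(d\mathbf h,d\mathbf v)\propto\exp\Big(-\frac{\|\mathbf v\|^2}{2\sigma^2}+\frac{\mathbf h^TW\mathbf v}{\sigma}\Big)\,d\mathbf v\prod_{i=1}^M\nu(dh_i).\tag{1}$$

The prior $\nu$ has mean 0, variance 1, third cumulant $\gamma_3$ and fourth cumulant $\gamma$. Put $\psi(y)=\log\int e^{yh}\nu(dh)$. We assume that each central moment of the tilted law $e^{yh-\psi(y)}\nu(dh)$ is bounded uniformly in $y$. Each derivative of $\psi$ of order at least two is then bounded.

This covers all bounded units, and rectified linear units modeled by truncated Gaussians. The *Gaussian-Bernoulli RBM* has $\nu$ uniform on $\{\pm1\}$, so that $\psi'=\tanh$, $\gamma_3=0$ and $\gamma=-2$. No biases are learned.

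We write $\mathbf x=\mathbf v/\sigma$ and $\lambda=\sigma^{-2}=1+\varepsilon$. Given $\mathbf h$, we have $\mathbf x=W^T\mathbf h+\mathbf z$ with $\mathbf z$ standard Gaussian. Given $\mathbf x$, the $h_i$ are independent with means $\psi'(\mathbf w_i\mathbf x)$.

**$\mathrm{CD}_n$ learning rule.** At each step we draw a fresh input, set $\mathbf x^0=\mathbf v/\sigma$, and sample $\mathbf h^0,\mathbf x^1,\dots,\mathbf x^n,\mathbf h^n$ from the conditional laws. The update is

$$W_{t+1}=W_t+\eta\,\Xi_t,\qquad \Xi=\mathbf h^0(\mathbf x^0)^T-\mathbf h^n(\mathbf x^n)^T.\tag{2}$$

**ML learning rule.** Here $(\mathbf h^n,\mathbf x^n)$ is an independent sample from the model. We denote this case by $n=\infty$, and "every $n$" includes it. For unbounded units we use only small $W$, for which (1) is normalizable.

Let $F(W)=E\,\Xi$. A zero of $F$ is *stable* if all eigenvalues of $dF$ have negative real part, and *unstable* if one has positive real part.

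### 2.2 Input distribution

The input is $\mathbf v=B\mathbf s$ with $B$ orthogonal, as is any invertible mixture after whitening. The sources $s_j$ are independent, with mean 0, variance 1, all moments finite, and kurtoses $\kappa_j=Es_j^4-3$. Their laws are taken from a fixed finite list. The rule (2) commutes with rotations of $\mathbf v$, so we set $B=I$. For general $B$, read $WB$ in place of $W$.

### 2.3 Notation

Matrices carry the Frobenius norm, and $\xi$ is a standard Gaussian scalar. Positive constants $c,C$ depend only on the source laws, on $\nu$, and in Section 4.3 on the final variance. The symbol $O^*$ hides a factor $(M+N)^C$. No constant depends on $n$.

We call $\eta$ *small* if $\eta\le(M+N)^{-C_0}$ for a sufficiently large constant $C_0$, and we put $\theta=\eta^{1/9}$. Finally, $E_t$ is expectation given the past at time $t$, and $\Delta Y_t=Y_{t+1}-Y_t$.

## 3 Independent Component Extraction near the Critical Variance

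Put $\beta_j=\gamma\kappa_j/6$. Throughout this section we assume

$$0<\beta_j<1,\qquad \gamma_3\,Es_j^3=0\qquad\text{for all } j.\tag{3}$$

Let $\mathcal X$ consist of the $M\times N$ matrices with exactly $\min(M,N)$ nonzero entries, in distinct rows and columns, such that a nonzero entry in column $j$ equals $\pm(1-\beta_j)^{-1/2}$. These matrices separate the sources.

**Theorem 1.** *Assume (3). Let $\eta$ be small, $\varepsilon=\eta^{4/9}$ and $\|W_0\|\le\sqrt\varepsilon$. For every $n$, with probability at least $1-\eta^{1/3}$ there is $X^\circ\in\mathcal X$ such that*

$$\|W_t/\sqrt\varepsilon-X^\circ\|\le\eta^{1/36}\qquad\text{for all }\eta^{-2}\le t\le\eta^{-4}.$$

The proof occupies Sections 3.1–3.4.

### 3.1 Expansion of the learning rule

**Lemma 1.** *Let $r=\|W\|\le c$ and $0\le\varepsilon\le1$. Then $E\|\Xi\|^p=O^*(1)$ for each fixed $p$, and*

$$F(W)=\varepsilon W-WW^TW+(\beta_jW_{ij}^3)_{ij}+O^*(r^4+\varepsilon r^3),\qquad E[\Xi\otimes\Xi]=2I+O^*(r+\varepsilon).$$

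*Proof.* Since $|\psi'(y)|\le C|y|$, we have

$$\|\mathbf h^k\|_{L^p}\le Cr\|\mathbf x^k\|_{L^p}+O^*(1),\qquad \|\mathbf x^{k+1}\|_{L^p}\le r\|\mathbf h^k\|_{L^p}+O^*(1).$$

This bounds the moments uniformly in $k$. The model has finite moments because $\psi(y)\le Cy^2$. It obeys the same inequalities by stationarity, and for $n=\infty$ we regard the sample as one Gibbs step from a stationary $\mathbf h^{n-1}$.

Use $\psi'(y)=y+\gamma_3y^2/2+\gamma y^3/6+O(y^4)$. In the positive phase the quadratic term vanishes by (3), so the $(i,j)$ entry is

$$\lambda W_{ij}+\tfrac{\gamma}{6}\lambda^2\big(3\|\mathbf w_i\|^2W_{ij}+\kappa_jW_{ij}^3\big)+O^*(r^4).$$

Given $\mathbf x$, the mean of $\mathbf h$ is $O(r\|\mathbf x\|)$ and its second moment is $I+O^*(r\|\mathbf x\|+r^2\|\mathbf x\|^2)$. Hence $\mathbf x^n=W^T\mathbf h^{n-1}+\mathbf z$ has second moment $I+W^TW+O^*(r^3)$. Its third moments are $O^*(r^2)$, and its fourth moments are within $O^*(r)$ of those of $\mathbf z$. The negative phase therefore has entries

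$$(W+WW^TW)_{ij}+\tfrac\gamma2\|\mathbf w_i\|^2W_{ij}+O^*(r^4).$$

Subtraction gives $F$. By the same conditional moments, each of the two terms of $\Xi$ has second moment $I+O^*(r+\varepsilon)$. Averaging over $\mathbf h^n$ first shows that their cross moment is $O^*(r)$. □

Define

$$f(X)=\tfrac14\|XX^T\|^2-\tfrac12\|X\|^2-\tfrac14\sum_{ij}\beta_jX_{ij}^4,\qquad g=\nabla f,\qquad H=\nabla^2f,$$

and let $L^2=3M/(1-\max_j\beta_j)$. Put $X_t=W_t/\theta^2$, so that $\Delta X_t=\theta^7\Xi_t$. If $\|X_t\|\le L+1$ and $0\le\varepsilon\le2\theta^4$, Lemma 1 gives

$$\begin{aligned}E_t\Delta X_t&=\theta^{13}\big[-g(X_t)+(\varepsilon\theta^{-4}-1)X_t+O^*(\theta^2)\big],\\ E_t[\Delta X_t\otimes\Delta X_t]&=\theta^{14}\big[2I+O^*(\theta^2)\big].\end{aligned}\tag{4}$$

At $\varepsilon=\theta^4$, these are approximately the increments of a Langevin dynamics for $f$ at temperature $\theta$.

### 3.2 Instability of non-separating points

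**Lemma 2.** *On $\mathcal X$ we have $g=0$ and $H\succeq(\min_j\beta_j)I$. Moreover, there is $\zeta\in(0,1]$ with $1/\zeta=O^*(1)$ such that the following holds. If $\|X\|\le L+1$ and $\|g(X)\|\le\zeta$, then either $H(X)$ has an eigenvalue at most $-\zeta$, or $\operatorname{dist}(X,\mathcal X)\le C\|g(X)\|$.*

*Proof.* With $D_{ij}=\beta_jX_{ij}^2$, we have $g_{ij}=(XX^TX)_{ij}-(1+D_{ij})X_{ij}$ and

$$H(Z,Z)=\|X^TZ\|^2+\|ZX^T\|^2+\operatorname{Tr}(ZX^TZX^T)-\sum_{ij}(1+3D_{ij})Z_{ij}^2.$$

Clearly $g=0$ on $\mathcal X$. Permute a point of $\mathcal X$ to diagonal form, with entries $y_i$, and put $y_i=0$ for $i>\min(M,N)$. Then

$$H(Z,Z)=2\sum_iZ_{ii}^2+\sum_{i\ne j}(y_i^2+y_j^2-1)Z_{ij}^2+\sum_{\substack{i\ne j\\ i,j\le\min(M,N)}}y_iy_jZ_{ij}Z_{ji}.$$

The first claim follows from $2|y_iy_j|\le y_i^2+y_j^2$, since $y_i^2-1\ge\beta_i$ for nonzero $y_i$.

For a general $X$ and a position $(i,j)$, let $\mathbf r=X^T\mathbf e_i$ and $\mathbf c=X\mathbf e_j$, and set

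$$a=X_{ij},\quad b=D_{ij},\quad k=1+b,\quad m=k-a^2,$$

$$R=\|\mathbf r\|^2,\quad S=\|\mathbf c\|^2,\quad R'=R-a^2,\quad S'=S-a^2.$$

Call the position *isolated* if $|m|,R',S'\le\delta$, where $\delta<1/2$ is chosen below.

(i) Suppose that some non-isolated position has $b>\delta$. Choose a non-isolated position with the largest $b$. It shares no row or column with an isolated position, since that would force $b\le a^2\le\delta$. Therefore

$$P:=\sum_{l\ne j}D_{il}X_{il}^2\le bR',\qquad Q:=\sum_{l\ne i}D_{lj}X_{lj}^2\le bS'.$$

Write $\approx$ and $\lesssim$ for relations that hold up to $O^*(\|g\|)$. The formula for $g$ gives

$$\mathbf c^TX\mathbf r\approx ak,\qquad \|X\mathbf r\|^2\approx R+ba^2+P,\qquad\|X^T\mathbf c\|^2\approx S+ba^2+Q.$$

In particular $R^2\le\|X\mathbf r\|^2\lesssim kR$, and likewise $S^2\lesssim kS$. Since $R,S>\delta$, there is $e=O^*(\|g\|/\delta)$ with

$$R,S\le k+e,\qquad\text{that is,}\qquad R',S'\le m+e.\tag{5}$$

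For $Z_1=\mathbf e_i\mathbf e_j^T$ and $Z_2=\mathbf c\mathbf r^T$, substitution gives

$$\begin{aligned}H(Z_1,Z_1)&=R+S+a^2-1-3b,\\ H(Z_1,Z_2)&\approx RS+a^2(1-b),\\ H(Z_2,Z_2)&\lesssim RS+a^2k^2+R(ba^2+Q)+S(ba^2+P)-3a^2(ba^2+P+Q).\end{aligned}$$

In the last line we kept only the entries of $D\ge0$ in row $i$ and column $j$. For $Z=kZ_1-Z_2$ these combine to

$$\begin{aligned}H(Z,Z)&\lesssim-k(k-R)(k-S)-2bm^2-bR'S'+(R'-2a^2)Q+(S'-2a^2)P\\&\le-k(k-R)(k-S)-2bm^2+bR'S'.\end{aligned}$$

By (5), $H(Z,Z)\le-bm^2+O^*(\|g\|/\delta)$. If $e\le\delta/2$, then (5) and non-isolation imply $m\ge\delta/2$. For sufficiently small $\zeta$ we thus have $H(Z,Z)\le-\delta^3/8$, while $\|Z\|=O^*(1)$.

(ii) Otherwise, every non-isolated entry is $O(\sqrt\delta)$. Isolated entries satisfy $|1-(1-\beta_j)a^2|\le\delta$, so they lie in distinct rows and columns. Hence $X$ is within $O^*(\sqrt\delta)$ of a matrix $X^\circ$ obtained from a point of $\mathcal X$ by setting some entries, possibly none, to zero. Choose $\delta$, with $1/\delta=O^*(1)$, so that $H$ varies by at most $\min_j\beta_j/2$ over this distance.

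If $X^\circ\notin\mathcal X$, it has a zero row $i$ and a zero column $j$. Its curvature along $\mathbf e_i\mathbf e_j^T$ is $-1$, so $H(X)$ has an eigenvalue at most $-1/2$. If $X^\circ\in\mathcal X$, strong convexity gives $\|X-X^\circ\|\le C\|g\|$. Choosing $\zeta$ after $\delta$ completes the proof. □

### 3.3 Escape from saddle points

The update is biased, so we need an escape argument that tolerates errors in the drift. We modify $f$ so that it decreases on average at the saddle points too.

**Lemma 3.** *There is a smooth function $V\ge-O^*(1)$, whose derivatives of orders zero to three are $O^*((1+\|X\|)^C)$, such that*

$$-\langle g,\nabla V\rangle+\theta\operatorname{Tr}\nabla^2V\le-2\theta$$

*whenever $\eta$ is small, $\|X\|\le L+1$ and $\operatorname{dist}(X,\mathcal X)>\theta^{1/3}$.*

*Proof.* Let $\Lambda=O^*(1)$ bound $H$ on the ball $\|X\|\le L+1$. Take a smooth $\varphi:\mathbb R\to[0,1]$ that equals 1 on $[-\Lambda,-\zeta]$, is supported in $[-\Lambda-1,-\zeta/2]$, and has derivatives $O^*(1)$ of each fixed order. The matrix function $H\mapsto\varphi(H)$ then also has derivatives $O^*(1)$. This follows by Fourier inversion, since the $p$-th derivative of $H\mapsto e^{i\omega H}$ has norm at most $|\omega|^p$.

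Put $u=\varphi(H)g$. Let $1\le K=O^*(1)$ bound, on the ball, the first derivative of $\varphi(H(X))$ and the Laplacians of $u$ and $f$. Define

$$\varrho=\frac{\zeta^2}{100K^2},\qquad U=\sqrt{\varrho^2+\|u\|^2},\qquad V=f-\frac{U}{2K}.$$

The derivative bounds follow from the chain rule. Also,

$$\|XX^T\|^2-\sum_{ij}\beta_jX_{ij}^4\ge(1-\max_j\beta_j)\|X\|^4/M,\tag{6}$$

while $U\le1+\|g\|$ grows at most cubically. This gives the lower bound on $V$.

On the ball, $\|du[Z]-\varphi(H)HZ\|\le K\|Z\|\|g\|$. Moreover $\langle u,Hu\rangle\le0$, because $u$ lies in the negative spectral subspace of $H$. Hence $\langle g,\nabla U\rangle=\langle u,du[g]\rangle/U\le K\|g\|^2$. Differentiating $U$ twice gives $\operatorname{Tr}\nabla^2U\ge-K+\varrho^2\|du\|^2/U^3$. Therefore

$$-\langle g,\nabla V\rangle\le-\tfrac12\|g\|^2,\qquad \operatorname{Tr}\nabla^2V\le2K-\frac{\varrho^2\|du\|^2}{2KU^3}.$$

Suppose that $\|g\|\le\varrho$ and $H$ has an eigenvalue at most $-\zeta$. Applying $du$ to its eigenvector gives $\|du\|\ge\zeta/2$, and $U\le\sqrt2\varrho$. Thus $\operatorname{Tr}\nabla^2V\le2K-\zeta^2/(24K\varrho)\le-2$.

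In every other case Lemma 2 gives $\|g\|\ge\min(\varrho,c\theta^{1/3})$. Then $-\|g\|^2/2+2K\theta\le-2\theta$ for small $\eta$. □

### 3.4 Convergence

The next lemma keeps the weights in a region for a long time.

**Lemma 4.** *Let $\eta$ be small, and let $Y_t\ge0$ be adapted, with $Y_{t_0}\le\theta^{-2/5}$ at a stopping time $t_0$. Suppose there are $u_t\in(0,1]$ such that, whenever $t\ge t_0$ and $Y_t\le\theta^{-1/2}$,*

$$E_t\Delta Y_t\le u_t\big(-cY_t+O^*(1)\big),\qquad E_t|\Delta Y_t|^p=O^*\big(u_t(1+Y_t)^{p/2}\big)\quad(2\le p\le100).$$

*Then, with probability at least $1-\eta$, we have $Y_t\le\theta^{-1/2}$ for all $t_0\le t\le t_0+\eta^{-4}$. The same holds on any shorter interval on which the hypotheses hold.*

*Proof.* Until $Y_t$ exceeds $\theta^{-1/2}$, the binomial formula gives

$$E_t\Delta(Y_t^{100})\le u_t\big[-100cY_t^{100}+O^*((1+Y_t)^{99})\big]\le O^*(1).$$

Markov's inequality for the stopped process bounds the exit probability by $\theta^{50}(\theta^{-40}+O^*(\theta^{-36}))\le\eta$. □

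For later use, we now let $\varepsilon=\varepsilon_t$ depend on time.

**Lemma 5.** *Let $\eta$ be small, $\|W_0\|\le\theta^2$, $t_1\le\eta^{-3}$ and $t_2=t_1+\lfloor\eta^{-2}\rfloor$. Suppose that $0\le\varepsilon_t\le2\theta^4$ for $t\le t_2$, and that $\varepsilon_t=\theta^4+O(\theta^6)$ for $t_1\le t\le t_2$. Then, with probability $1-O^*(\theta^4)$, we have $\operatorname{dist}(X_t,\mathcal X)\le\theta^{1/3}$ for some $t\in[t_1,t_2]$.*

*Proof.* By (6), $\langle X,-g+(\varepsilon_t\theta^{-4}-1)X\rangle\le-\|X\|^2$ when $\|X\|\ge L$. Put $Y_t=(\|X_t\|-L)_+^2/\theta$ and $u_t=\theta^{13}$. The function $(\|X\|-L)_+^2$ has a 2-Lipschitz gradient, so (4) gives the drift condition of Lemma 4. The moment condition follows from

$$|\Delta Y_t|\le2\sqrt{u_tY_t}\,\|\Xi_t\|+u_t\|\Xi_t\|^2.\tag{7}$$

Hence $\|X_t\|\le L+1$ up to time $t_2$, except with probability $\eta$.

Let $T$ be the first time from $t_1$ on at which $\|X_t\|>L+1$ or $\operatorname{dist}(X_t,\mathcal X)\le\theta^{1/3}$. For $t_1\le t<\min(T,t_2)$, Taylor's formula, (4) and Lemma 3 give

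$$E_t\Delta V(X_t)=\theta^{13}\big(-\langle g,\nabla V\rangle+\theta\operatorname{Tr}\nabla^2V\big)+O^*(\theta^{15})\le-\theta^{14}.$$

Since $V$ is $O^*(1)$ on the ball and at least $-O^*(1)$ everywhere, $E[\min(T,t_2)-t_1]=O^*(\theta^{-14})$. Thus $\Pr(T>t_2)=O^*(\theta^4)$. □

*Proof of Theorem 1.* Apply Lemma 5 with $t_1=0$, and let $X^\circ$ be the point of $\mathcal X$ that is approached first. At that time, $Y_t=\|X_t-X^\circ\|^2/\theta$ is at most $\theta^{-1/3}$. The condition $Y_t\le\theta^{-1/2}$ means $\|X_t-X^\circ\|\le\theta^{1/4}=\eta^{1/36}$. In this ball, $\langle X-X^\circ,g\rangle\ge c\|X-X^\circ\|^2$ by Lemma 2. By (4) and (7), Lemma 4 applies with $u_t=\theta^{13}$. The total failure probability is $O^*(\theta^4)\le\eta^{1/3}$. □

Theorem 1 tells us which hidden units suit which sources. A standardized binary unit with prior activation probability $p\le1/2$ has $\gamma=1/(p(1-p))-6$, which changes sign at $p=(3-\sqrt3)/6\approx0.211$. Subject to (3), denser units separate sources of negative kurtosis, and sparser units separate sources of positive kurtosis. For example, $p=0.18$ separates Laplace sources. The upper bound $\beta_j<1$ can always be met by mixing the input with Gaussian noise, which shrinks all $\kappa_j$ by a common factor.

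## 4 Independent Component Extraction in Gaussian-Bernoulli RBM

We now leave the regime of small weights. In this section and the next, $h_i=\pm1$, $M\le N$, $\sigma<1$, and the sources are symmetric. An unmarked $\mathbf x$ is the input $\mathbf s/\sigma$. Define

$$G_j(\omega)=\frac{E[s_j\tanh\omega s_j]}{\omega},\qquad d_j(\omega)=G_j(\omega)-E\operatorname{sech}^2(\omega s_j).$$

We call a source *flat* if $\kappa_j<0$ and $d_j(\omega)>0$ for all $\omega>0$.

The usual sub-Gaussian sources are flat. To see this, let $s^*$ have the zero-bias density $y\mapsto E[s\mathbf 1_{s>y}]$, so that $E[s\phi(s)]=E\phi'(s^*)$ [8]. Then

$$d(\omega)=E\operatorname{sech}^2\omega s^*-E\operatorname{sech}^2\omega s,\qquad\kappa=3\big(E(s^*)^2-Es^2\big).$$

So it suffices that $|s^*|$ is stochastically smaller than $|s|$ and has a different law. This holds in the following cases.

- For $s=\pm1$, the variable $s^*$ is uniform on $[-1,1]$.
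- For a coordinate of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$, $d\ge2$, the density ratio of $s^*$ to $s$ is proportional to $d-y^2$. Sinusoidal and uniform sources are the cases $d=2,3$.
- For a density $e^{-\Psi(y^2)}$ with $\Psi$ strictly convex, the ratio is $\frac12\int_0^\infty e^{\Psi(y^2)-\Psi(y^2+t)}dt$, which decreases in $|y|$.

These examples remain flat after adding Gaussian noise and restandardizing, since a Gaussian smoothing of $\operatorname{sech}^2$ is still strictly decreasing in $|y|$.

### 4.1 ML and $\mathrm{CD}_n$ solutions

Let $\ell(\mathbf w)=E\log\cosh(\mathbf w\mathbf x)-\|\mathbf w\|^2/2$. Up to a constant, the expected log-likelihood is

$$\sum_iE\log\cosh(\mathbf w_i\mathbf x)-\log\Big(2^{-M}\sum_{\mathbf h}e^{\|W^T\mathbf h\|^2/2}\Big)\le\sum_i\ell(\mathbf w_i).\tag{8}$$

This is Jensen's inequality, and equality holds exactly when the rows are orthogonal. At such weights the negative phase can be differentiated explicitly for every $n$. Put

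$$J=WW^T,\quad \chi_{ik}=E[h_i^0h_k^0],\quad \rho_i=E\tanh\big(J_{ii}+\sqrt{J_{ii}}\,\xi\big)\in[0,1),\quad r_{ik}=\rho_i^n\rho_k^{n-1},$$

with $r_{ik}=0$ for $n=\infty$.

**Lemma 6.** *The negative phase has the form $\Phi(W)W$, so the $i$-th row of $F$ is $\nabla\ell(\mathbf w_i)-((\Phi-I)W)_i$. Suppose that the rows of $W$ are nonzero and orthogonal, and that $\chi_{ik}=0$ for $i\ne k$. Then, at $W$,*

$$\Phi=I,\qquad d\Phi_{ii}=0,\qquad d\Phi_{ik}=(1-r_{ik})\,dJ_{ik}+r_{ik}\,d\chi_{ik}\quad(i\ne k).$$

*Proof.* For $n=\infty$, take $\Phi=E[\mathbf h\mathbf h^T]$ under the Ising law proportional to $e^{\mathbf h^TJ\mathbf h/2}$, and differentiate. For finite $n$, Gaussian integration by parts gives

$$\Phi=E[\mathbf h^n(\mathbf h^{n-1})^T]+\operatorname{diag}\big(E\operatorname{sech}^2(\mathbf w_i\mathbf x^n)\big).$$

Given $\mathbf h^p$, the vector $W\mathbf x^{p+1}$ has law $\mathcal N(J\mathbf h^p,J)$. Thus $\Phi$ is a smooth function of $J\succ0$ and of the law $\mu$ of $\mathbf h^0$, and it is linear in $\mu$. If $\mu$ is the Ising law, stationarity and the full row rank of $W$ give $\Phi=E_\mu[\mathbf h\mathbf h^T]$. We compute the partial derivatives.

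First let $J$ be diagonal and $\mu$ arbitrary. The units evolve independently, with $E[h_i^{p+1}\mid\mathbf h^p]=\rho_ih_i^p$. Hence $\Phi_{ik}=r_{ik}\chi_{ik}$ for $i\ne k$. By sign symmetry $\Phi_{ii}$ does not depend on $\mu$, so it equals its stationary value 1.

Now fix the given $\mu$ and vary a single coupling $J_{ik}=J_{ki}$. The pair $\{i,k\}$ and the remaining single units evolve as independent blocks. Conditional means in a block are odd functions of at most two initial signs, hence linear in them. Entries of $\Phi$ between different blocks are therefore combinations of vanishing correlations.

Entries within the pair are averages of even functions of $(h_i^0,h_k^0)$, so they are affine in $\chi_{ik}$. At the stationary value $\chi_{ik}=\tanh J_{ik}$, they are $\Phi_{ii}=1$ and $\Phi_{ik}=\tanh J_{ik}$. As $J_{ik}\to0$, their slopes tend to $0$ and $r_{ik}$. At $\chi_{ik}=0$ we get $\Phi_{ii}=1+o(J_{ik})$ and $\Phi_{ik}=(1-r_{ik})J_{ik}+o(J_{ik})$. □

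The function $G_j$ decreases from 1 to 0, with $G_j'<0$ on $(0,\infty)$. Let $\omega_j$ solve $G_j(\omega_j)=\sigma^2$, and put $a_j=\sigma\omega_j$. Equivalently, $a_j$ is the positive root of

$$a_j=E[x_j\tanh a_jx_j].\tag{9}$$

An *ICA solution* is a matrix $W^*$ with rows $\pm a_{j(i)}\mathbf e_{j(i)}^T$, where the indices $j(i)$ are distinct. By relabeling sources and flipping hidden units, we may take its rows to be $a_i\mathbf e_i^T$.

**Theorem 2.1.** *Every ICA solution is an equilibrium for every $n$. Suppose in addition that all sources have the law of $b\Theta+b'\xi$, where $\Theta$ is a coordinate of a uniform point on the unit sphere in $\mathbb R^d$, $d\ge1$, independent of $\xi$. Then every ICA solution maximizes the likelihood over all $W$.*

*Proof.* By (9) and independence, $\nabla\ell(\mathbf w_i)=0$ and $\chi_{ik}=0$ for $i\ne k$. Lemma 6 gives $F(W^*)=0$.

For the second claim, let $\mathbf u_j$ be independent uniform unit vectors and $R=\|\sum_jw_j\mathbf u_j\|$, so that $ER^2=\|\mathbf w\|^2$. By rotation invariance, $\mathbf w\mathbf s$ has the law of $bR\Theta+b'\|\mathbf w\|\xi$ with $R,\Theta,\xi$ independent.

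For fixed $t$, the even function $y\mapsto E\log\cosh(y+t\xi)$ has a second derivative that decreases on $y\ge0$. It is therefore concave in $y^2$. Jensen's inequality in $R^2$ gives $\ell(\mathbf w)\le\ell(\|\mathbf w\|\mathbf e_1^T)\le\ell(a_1\mathbf e_1^T)$. So $W^*$ maximizes the right side of (8) and attains equality. □

The separating equilibrium thus has no CD bias in either direction or scale, even when the RBM cannot represent the input distribution.

### 4.2 Stability of ML and $\mathrm{CD}_n$ solutions

Put $\tau_j=E\tanh^2(a_jx_j)$ and $\alpha_j=1-\lambda(1-\tau_j)=\lambda d_j(\omega_j)$.

**Theorem 2.2.** *If $\alpha_j>0$ for all extracted sources, the ICA solution is stable for every $n$. If $\alpha_j<0$ for two extracted sources, it is unstable for every $n$.*

*Proof.* For a perturbation $Z$ and distinct $i,k\le M$, equation (9) gives

$$dJ_{ik}=a_kZ_{ik}+a_iZ_{ki},\qquad d\chi_{ik}=(1-\tau_i)a_kZ_{ik}+(1-\tau_k)a_iZ_{ki}.$$

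The Hessian of $\ell$ at $a_i\mathbf e_i^T$ is diagonal. Its $i$-th entry is $\lambda\omega_iG_i'(\omega_i)<0$, and its other entries are $-\alpha_i$. By Lemma 6, $-dF$ therefore splits into blocks. It multiplies $Z_{ii}$ by $-\lambda\omega_iG_i'(\omega_i)$, and it multiplies $Z_{il}$ with $l>M$ by $\alpha_i$. On a pair, say $(Z_{12},Z_{21})$, it acts by

$$A=\begin{pmatrix}\alpha_1+a_2^2(1-r_{12}\tau_1)&a_1a_2(1-r_{12}\tau_2)\\ a_1a_2(1-r_{21}\tau_1)&\alpha_2+a_1^2(1-r_{21}\tau_2)\end{pmatrix}.$$

Consequently $dF$ is self-adjoint for the norm

$$\|Z\|_\pi^2=\sum_{ik}\pi_{ik}Z_{ik}^2,\qquad \pi_{ik}=\begin{cases}1-r_{ki}\tau_i,&k\le M,\ k\ne i,\\1,&\text{otherwise.}\end{cases}\tag{10}$$

Since $\tau_1-\tau_2=(\alpha_1-\alpha_2)/\lambda$, we have

$$\det A=\alpha_2A_{11}+a_1^2\Big[\alpha_1(1-r_{21}\tau_2)-(\alpha_1-\alpha_2)\frac{a_2^2(r_{12}-r_{21})}{\lambda}\Big].$$

The Cauchy–Schwarz inequality in (9) gives $a_2^2\le\lambda\tau_2$. Hence

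$$a_2^2(r_{12}-r_{21})/\lambda\le\tau_2(1-r_{21})\le1-r_{21}\tau_2.$$

Suppose that $\alpha_1,\alpha_2$ have the same sign, and label them so that $|\alpha_1|\ge|\alpha_2|$. Then the bracket has that sign or vanishes.

In the positive case, $\det A\ge\alpha_1\alpha_2>0$ and $\operatorname{Tr}A>0$, so both eigenvalues are positive. In the negative case, $\det A\le\alpha_2A_{11}$, so $\det A<0$ or $A_{11}\le0$. Either alternative gives a negative eigenvalue, because $A$ is diagonally similar to a symmetric matrix with nonzero off-diagonal entries. □

### 4.3 Convergence from zero weights

We can now prove the main result.

**Theorem 2.3.** *Assume that the sources are flat and $M\le N$. Fix any $\sigma\in(0,1)$, and let $\eta\le(M+N)^{-C_0}$, where $C_0$ depends only on $\sigma$ and the source laws. Start the rule (2) from any $W_0$ with $\|W_0\|\le\eta^{2/9}$, for example $W_0=0$, and use the variance schedule*

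$$\sigma_t^{-2}=\min(1+\eta^3t,\ \sigma^{-2}).$$

*For every $n$, with probability at least $1-\eta^{1/3}$ there is an ICA solution $W^*$ at variance $\sigma^2$ such that*

$$\|W_t-W^*\|\le\eta^{1/3}\qquad\text{for all }\sigma^{-2}\eta^{-3}\le t\le\eta^{-4}.$$

*Proof.* Put $\bar\varepsilon=\sigma^{-2}-1$ and $\varepsilon_t=\sigma_t^{-2}-1$. We show that the weights are captured by a branch $W^*(\varepsilon)$ of ICA solutions and then follow it.

(i) *Estimates along a branch.* Here $\beta_j=-\kappa_j/3\in(0,2/3]$, so (3) holds. The functions $G_j,d_j$ are smooth and even, with

$$G_j(\omega)=1-(1-\beta_j)\omega^2+O(\omega^4),\qquad d_j(\omega)=\beta_j\omega^2+O(\omega^4).$$

By flatness and compactness, the quantities $a_j^2$, $\alpha_j$ and $-\omega_jG_j'(\omega_j)$ lie between $c\varepsilon$ and $C\varepsilon$ for $0<\varepsilon\le\bar\varepsilon$. On the same interval,

$$a_j^2=\frac{\varepsilon}{1-\beta_j}+O(\varepsilon^2),\qquad\Big|\frac{da_j}{d\varepsilon}\Big|\le\frac C{\sqrt\varepsilon},\qquad\tau_j,\rho_j\le1-c.$$

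Hence $c\le\pi_{ik}\le1$ and $|d\pi_{ik}/d\varepsilon|\le C/\sqrt\varepsilon$. These bounds are uniform in $n$ because $n(1-c)^{n-1}$ is bounded. Each block $A$ has determinant at least $c\varepsilon^2$ and trace at most $C\varepsilon$. By self-adjointness,

$$\langle Z,dF(W^*)Z\rangle_\pi\le-c\varepsilon\|Z\|_\pi^2.\tag{11}$$

(ii) *The nonlinear remainder.* We claim that third derivatives of $F$ are $O^*(1)$ within an inverse polynomial distance of the segment $[0,W^*]$. This is immediate for the positive phase. For $n=\infty$ it also holds for the negative phase, since derivatives of Ising averages in $J$ are cumulants of bounded variables.

For finite $n$, the negative phase is $\mu\mathsf P^{n-1}\mathsf N$. Here $\mu$ is the law of $\mathbf h^0$, $\mathsf P$ is the transition matrix of the hidden chain, and $\mathsf N(\mathbf h)=E[\mathbf h^1(\mathbf x^1)^T\mid\mathbf h^0=\mathbf h]$. Differentiating the conditional probabilities $\prod_i(1+h_i\tanh\mathbf w_i\mathbf x)/2$ shows that these three objects have derivatives $O^*(1)$ up to order three. The norms used are $\ell^1$, $\ell^\infty\to\ell^\infty$ and $\ell^\infty$, respectively.

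On the segment, $\mathsf P$ is a product of two-state chains with second eigenvalues in $[0,1-c]$. So for some $m=O^*(1)$, any two rows of $\mathsf P^m$ are within $1/4$ in total variation. They remain within $1/2$ in an inverse polynomial neighborhood. Every derivative $\partial\mathsf P$ of order one to three annihilates constants, and therefore

$$\|(\partial\mathsf P)\mathsf P^p\|=O^*(2^{-p/m}).$$

A derivative of $\mathsf P^{n-1}$ of order at most three is a sum of products $\mathsf P^{p_0}(\partial\mathsf P)\mathsf P^{p_1}\cdots(\partial\mathsf P)\mathsf P^{p_l}$ with $l\le3$, where $p_0$ is determined by the other exponents. Summing the geometric series proves the claim uniformly in $n$.

Since $F$ is odd, its second derivative vanishes at 0. It is therefore $O^*(\sqrt\varepsilon)$ within distance $C\theta^{1/4}\sqrt\varepsilon$ of $W^*$. With (11), and after decreasing $c$, we obtain

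$$\langle Z,F(W^*+Z)\rangle_\pi\le-c\varepsilon\|Z\|_\pi^2\qquad\text{if }\|Z\|\le C\theta^{1/4}\sqrt\varepsilon.\tag{12}$$

In this region all moments of $\Xi$ are $O^*(1)$, since the hidden states are bounded.

(iii) *Capture.* Apply Lemma 5 with $t_1=\lceil\theta^4/\eta^3\rceil$. With probability $1-O^*(\theta^4)$, there is a first time $t_0\in[t_1,t_2]$ at which $X_t$ is within $\theta^{1/3}$ of some $X^\circ\in\mathcal X$. Let $W^*(\varepsilon)=\sqrt\varepsilon X^\circ+O^*(\varepsilon^{3/2})$ be the corresponding branch. Define

$$Z_t=W_t-W^*(\varepsilon_t),\qquad Y_t=\frac{\varepsilon_t}{\eta}\|Z_t\|_{\pi(\varepsilon_t)}^2,\qquad u_t=\eta\varepsilon_t.$$

Then $Y_{t_0}\le C\theta^{-1/3}\le\theta^{-2/5}$.

(iv) *Tracking.* Let $t\ge t_0$ and $Y_t\le\theta^{-1/2}$. Since $\varepsilon_t\ge\theta^4$, we have $\eta/\varepsilon_t^2\le\theta$, and so $\|Z_t\|\le C\theta^{1/4}\sqrt{\varepsilon_t}$. If $\varepsilon_t$ were held fixed, the increment of $Y_t$ would be

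$$2\varepsilon_t\langle Z_t,\Xi_t\rangle_\pi+u_t\|\Xi_t\|_\pi^2.$$

This satisfies (7). By (12), its conditional mean is at most $u_t(-cY_t+O^*(1))$.

In one step, $\varepsilon_t$ and the weights $\pi_{ik}$ change by a relative amount $O(\theta^{23})$, and $W^*$ moves by $O^*(\eta^3/\sqrt{\varepsilon_t})$. These changes add $O^*(\theta^{22}(1+\|\Xi_t\|^2))$ to the increment. This is negligible because $u_t\ge\theta^{13}$.

Lemma 4 now gives $Y_t\le\theta^{-1/2}$ up to time $\eta^{-4}$, except with probability $\eta$. Once $\varepsilon_t=\bar\varepsilon$, this means $\|Z_t\|\le C\theta^{17/4}\le\eta^{1/3}$. The total failure probability is $O^*(\theta^4)\le\eta^{1/3}$. □

Accuracy and failure probability $\delta$ thus require a number of samples polynomial in $N$ and $1/\delta$. When $M=N$, all sources are recovered. For the sources of Theorem 2.1 with $b\neq0$, $\mathrm{CD}_1$ learning reaches a global maximum of the likelihood.

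### 4.4 Related work

Polynomial-time ICA is known for algorithms designed for that purpose [9, 10, 11]. In particular, Arora et al. [10] were motivated by RBMs, but they used a separate cumulant method. Our result concerns the RBM learning rule itself and does not improve on the running times of those methods.

Two ingredients of our equilibrium analysis have direct precedents. The likelihood was known to be tractable at orthogonal weights, and Karakida et al. used this in a constrained algorithm [12]. The sign of $d_j$ is the classical stability criterion for ICA rules [13]. Theorem 2.2 shows that, for sources of a common sign, this criterion survives truncation of the Gibbs chain. The concavity arguments in Theorems 2.1 and 3.1 are adapted from the theory of Khintchine inequalities [14, 15].

The growth of principal components from small weights was studied in [16]. For binary RBMs with a single data mode, Natzuka [17] observed that $\mathrm{CD}_1$ and ML drifts agree to cubic order, and that sampled hidden states supply additive noise at zero weights. Lemma 1 is the counterpart for our model. Khoo and Pan [18] give learning guarantees for RBMs under a different objective, the reverse KL divergence.

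The potential $f$ is an unconstrained relative of the $\ell^4$ objective on the orthogonal group [19]. Lemma 2 is a strict saddle property in the sense of [11], and Lyapunov functions for saddle escape appear in [20]. Following a solution through a critical variance is the idea of deterministic annealing [21].

## 5 Mixing Solutions in Gaussian-Bernoulli RBM

### 5.1 Super-Gaussian sources

The source condition in Theorem 2.3 cannot be replaced by mere non-Gaussianity. For Laplace sources, for example, the RBM prefers features that mix all sources equally.

**Theorem 3.1.** *Let $M\ge2$ and $s_j=\sqrt{A_j}\,\xi_j$, where the $A_j\ge0$ are i.i.d., nonconstant, of mean 1, and independent of the independent standard Gaussians $\xi_j$. For every $\sigma<1$ there is $a>0$ such that the following hold for every $n$.*

1. *Every ICA solution is unstable.*
2. *If $T$ is an $M\times N$ matrix with entries $\pm1$ and orthogonal rows, then $aT$ is a stable equilibrium.*
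3. *If such matrices $T$ exist, the matrices $aT$ are exactly the global maximizers of the likelihood.*

*Proof.* Gaussian integration by parts gives $d_j(\omega)=\operatorname{Cov}(A_j,\operatorname{sech}^2(\omega\sqrt{A_j}\xi_j))<0$. Theorem 2.2 proves the first claim.

Put $p_j=w_j^2$ and $\Gamma(t)=E\log\cosh(\sqrt t\,\xi)$. Then

$$\ell(\mathbf w)=E\,\Gamma\Big(\lambda\sum_jp_jA_j\Big)-\frac12\sum_jp_j.$$

Since $\Gamma'(t)=\frac12E\operatorname{sech}^2(\sqrt t\,\xi)$, we have $\Gamma''<0$. No nontrivial linear combination of the $A_j$ vanishes almost surely, so the Hessian in $\mathbf p$ is negative definite. The function is symmetric in $\mathbf p$, tends to $-\infty$ at infinity, and has partial derivatives $\varepsilon/2>0$ at zero. Its unique maximizer is therefore $(a^2,\dots,a^2)$ for some $a>0$. Hence the maximizers of $\ell$ are the vectors with entries $\pm a$, and they are nondegenerate. The third claim follows from (8).

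At $W=aT$, two rows agree in half of their positions. After flipping signs of sources, $\mathbf w_i\mathbf x=U+V$ and $\mathbf w_k\mathbf x=U-V$, where $U,V$ are i.i.d. sums over the two halves. Exchanging the halves gives $\chi_{ik}=0$. This exchange and permutations within each half also give

$$\nabla_{\mathbf w_i}\chi_{ik}=b\,\mathbf w_k,\qquad b=\frac{E[\operatorname{sech}^2(U+V)\,(U-V)\tanh(U-V)]}{Na^2}\ge0.$$

Thus $d\chi_{ik}=b\,dJ_{ik}$. All $r_{ik}$ have a common value $r<1$. Lemma 6 gives $F(aT)=0$ and, for a nonzero $Z$ with rows $\mathbf z_i$,

$$\langle Z,dF\,Z\rangle=\sum_i\nabla^2\ell(\mathbf w_i)(\mathbf z_i,\mathbf z_i)-(1-r+rb)\sum_{i<k}(dJ_{ik})^2<0.\qquad\square$$

For $M=N$ the matrices $T$ are the Hadamard matrices. The failure to separate is a property of the model, and longer Gibbs chains do not remove it. Near the critical variance, Theorem 1 shows that suitably sparse hidden units do.

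### 5.2 Small fixed variance

Even for flat sources, separation does not hold from every initial point at a small fixed variance.

**Theorem 3.2.** *Let $M=N=4$, let $s_j=\pm1$, and put*

$$T=\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix}.$$

*For all sufficiently small $\sigma$, there is $a>0$ such that $aT$ is a stable equilibrium for every $n$.*

*Proof.* The rows are orthogonal. The condition $\nabla\ell(\mathbf w_i)=0$ reduces to

$$a=\tfrac{\sqrt\lambda}4\big(\tanh(3a\sqrt\lambda)+\tanh(a\sqrt\lambda)\big),$$

which has a root $a\sim\sqrt\lambda/2$ as $\lambda\to\infty$. Any two hidden inputs have the form $U+V+U'$ and $U-V+V'$, with four i.i.d. symmetric terms. Exchanging $U,V$ and negating $V'$ shows that $\chi_{ik}=0$. Lemma 6 gives $F(aT)=0$.

We always have $|\mathbf w_i\mathbf x|\ge a\sqrt\lambda\sim\lambda/2$. So $\nabla^2\ell(\mathbf w_i)+I$ and the derivatives of $\chi_{ik}$ are exponentially small in $\lambda$. With $r$ the common value of the $r_{ik}$, Lemma 6 gives

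$$\langle Z,dF\,Z\rangle=-(1+o(1))\|Z\|^2-(1-r)\sum_{i<k}(dJ_{ik})^2,$$

uniformly in $n$. This is negative definite for large $\lambda$. □

The schedule of Theorem 2.3 avoids these points because it selects the sources near the critical variance, where Lemma 2 rules out such traps.

## 6 Conclusion and Future Work

We proved that online CD learning in a Gaussian-Bernoulli RBM, with an annealed variance, extracts flat independent sources from zero weights in polynomial time. A single Gibbs step reaches the same solutions as ML learning, and for standard source families these are global likelihood maximizers. Near the critical variance, separation extends to general hidden units whose kurtosis matches that of the sources in sign. For Gaussian scale mixtures and unbiased binary units, ML and CD learning both have Hadamard matrices as stable features.

The polynomial exponents are large, and we have not optimized them. We also have not shown that learning from zero reaches the Hadamard solutions. The main cases left open are sources whose kurtoses have different signs, learned biases, and sparse units far from the critical variance.
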